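# Exact Recovery in the Stochastic Block Model from Separately Compressed Sparse Pieces

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the stochastic block model with independent uniform binary labels and edge probabilities $\alpha\log(n)/n$ and $\beta\log(n)/n$, for constants $\alpha>\beta>0$. Exact recovery has a sharp threshold at $I=1$, where $I=\frac{\alpha+\beta}{2}-\sqrt{\alpha\beta}$. The two-stage algorithm of Abbe, Bandeira and Hall reaches it while using most of the graph only through one vote count per vertex. We ask whether the graph can be summarized before a first estimate of the communities is available.

The vertex pairs are split in advance among terminals, so that each terminal sees expected degree $o(1)$ at every vertex. Each terminal sends one arbitrary message, and the entropies of the messages add up to a fraction $R\le1$ of the entropy of the graph. We prove that exact recovery is possible if $RI>1$ and impossible if $RI<1$. In the latter case the optimal number of errors is $n^{1-RI+o(1)}$. Thus no code has a better threshold than discarding edges at random, and the required rate tends to $1$ as $I$ decreases to $1$.

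The result covers random splittings among $k\gg\log n$ terminals. For random splittings among $k\ll\log n$ terminals, we show that rate zero suffices whenever $I>1$. The converse rests on a new combinatorial lemma: two samples from a polynomially spread distribution on matchings form few cycles.

## 1 Introduction

The stochastic block model (SBM) is the basic statistical model for community detection. Every vertex has a hidden label, and two vertices are joined with probability $p$ when their labels agree and $q$ otherwise. For $p=\alpha\log(n)/n$ and $q=\beta\log(n)/n$, Abbe, Bandeira and Hall [ABH] and, independently, Mossel, Neeman and Sly [MNS1] showed that recovery of the whole partition is governed by

$$I=\frac{\alpha+\beta}{2}-\sqrt{\alpha\beta}.$$

It is possible with high probability (w.h.p.) if $I>1$, and impossible if $I<1$.

This settles how strong the signal must be. It leaves open how much of the graph the decoder must receive. The partition has $n$ bits, whereas the graph has order $n\log^2n$ bits.

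The optimal algorithm of [ABH] suggests that most of these bits are unnecessary. It splits the graph into two pieces and computes a rough partition from the sparser one. From the other piece, which holds almost all the edges, it needs only the difference between each vertex's numbers of neighbors on the two sides.

These differences are computed after the rough partition is known. We ask whether this order matters. Suppose that the graph is split into many pieces, and each piece must be summarized on its own, as when the edges are stored on many machines that each send one message. A machine may describe endpoints approximately, hash its edges, select edges in a data-dependent way, or send samples from its own posterior on the labels. How much can such methods save?

We show that, when the pieces have vanishing expected degrees, they save nothing to first order. Keeping a random fraction $R$ of the edges replaces $I$ by $RI$, and no code of the same rate does better.

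## 2 Related works

The threshold for the uncompressed graph is well understood, and several particular ways of reducing the data have been analyzed.

| Work | Data given to the decoder | Type of result |
|---|---|---|
| [ABH], [MNS1], [AS] | whole graph | threshold $I=1$ |
| [HWX], [Ban] | whole graph | semidefinite programming attains it |
| [ZZ], [YP] | whole graph | $n^{1-I+o(1)}$ errors below it |
| [MX], [AB] | edges touching a vertex sample | guarantees for sketch-and-solve |
| [BMOT] | subsampled graph and queries | recovery under a query budget |
| [DW] | aggregated neighbor counts | sharp threshold for these counts |
| [CSWZ] | messages about a worst-case graph | cost of approximate clustering, up to polylogarithmic factors |
| [LPZ] | messages over several rounds | parallel algorithms for exact recovery |

The sharp converses in this list concern a prescribed type of observation. To our knowledge, no earlier converse for arbitrary encoders gives even the order $n\log^2n$ in our setting. We obtain this order together with its constant.

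## 3 Information theoretic perspective and main results

In [ABH] the SBM is viewed as a code whose $\binom n2$ parity bits pass through a memoryless channel. We add a rate constraint between the channel outputs and the decoder. This gives a version of the CEO problem [BZV].

Throughout, $\alpha>\beta>0$ are fixed and logarithms are natural. The labels $x_1,\dots,x_n$ are independent and uniform in $\{\pm1\}$. The communities in [ABH] have exactly equal sizes, but the threshold is the same with independent labels [AS].

For a pair $e=uv$, put $x_e=x_ux_v$. Given $x$, each pair belongs to $G$ independently with probability $p_e(x)$, which is $p$ if $x_e=1$ and $q$ otherwise. We identify graphs with their edge sets. The entropy of the graph is

$$H(G)=(1+o(1))\,\frac{\alpha+\beta}{4}\,n\log^2n .$$

The number of errors $d(\hat x,x)$ is the Hamming distance from $\hat x$ to the nearer of $x$ and $-x$.

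**Definition 1.** A *splitting* is a partition $E_1,\dots,E_k$ of the vertex pairs, fixed before $(x,G)$ is drawn and known to all parties. Terminal $j$ observes $G_j=G\cap E_j$. The splitting is *fine* if the largest degree $\Delta$ of the graphs $E_j$ is $o(n/\log n)$.

There is no other condition on the number, sizes or shapes of the pieces. The *random splitting* assigns each pair to an independent uniform terminal. It is fine w.h.p. when $k/\log n\to\infty$.

**Definition 2.** A *code* consists of messages $M_j=f_j(G_j)$ and a decoder $\hat x(M_1,\dots,M_k)$, all arbitrary functions. It has *rate $R$* if $\sum_jH(M_j)\le(R+o(1))H(G)$.

A lower bound on these entropies is also a lower bound on the expected length of any prefix-free encoding of the messages.

Our main result is Theorem 1. It states that, for a fine splitting and $RI<1$, every code of rate $R$ makes at least $n^{1-RI-o(1)}$ errors w.h.p. Theorem 2 records that subsampling matches this bound and recovers exactly when

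$$R\Big(\frac{\alpha+\beta}{2}-\sqrt{\alpha\beta}\Big)>1 .$$

For a fine splitting and $I>1$, the optimal rate is therefore $1/I$. The corresponding total message entropy is

$$\Big(\frac{\alpha+\beta}{2(\sqrt\alpha-\sqrt\beta)^2}+o(1)\Big)\,n\log^2n .$$

The constant depends only on $\alpha/\beta$, so scaling up both parameters saves no communication.

Theorem 3 shows that the converse fails if the pieces have large degrees, or if the decoder may reply once. For $I>1$, the picture is as follows.

| Splitting | Communication | Optimal rate for exact recovery |
|---|---|---|
| any fine splitting, such as random with $k\gg\log n$ | one message per terminal | $1/I$ |
| random with $k\ll\log n$ | one message per terminal | $0$ |
| any splitting with $k=n^{o(1)}$ | two rounds, with a broadcast between them | $0$ |

## 4 Additional related literature

Summaries of randomly partitioned graphs are studied for optimization problems in [AK]. Lower bounds for distributed estimation, such as [BGMNW], typically control information up to constant factors. Here we need the exact large-deviation exponent of one label given all the others.

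Each terminal essentially holds a matching whose edges are noisy parities of $x$. This recalls the Boolean hidden matching problem [GKKRW] and the streaming lower bounds of [FMW], which decompose families of matchings into structured and pseudorandom parts. Those works treat messages of polynomially sublinear length. Our messages may contain a constant fraction of the matching's description.

The proof borrows several ideas.

- The greedy decomposition in Lemma 2 is the density-restoring partition of [GPW], also known as spread approximation [KZ].
- Lemma 3 uses a pointwise form of the reverse log-Sobolev inequality (see [BGL]).
- The use of sparse seeds and nearly disjoint cycles in Lemma 1 was suggested by the theory of cost [Gab] and by an argument for torsion groups [FK].
- The algorithms adapt the splitting and local improvement of [ABH].

We also use two published results.

**Fact A** (reverse hypercontractivity, [MOS, Corollary 1.11]). *On a finite product probability space, let $T$ be the operator that resamples each coordinate independently with probability $\theta$. If $b<a<1$ and $1-\theta\le\frac{1-a}{1-b}$, then $\|Tf\|_b\ge\|f\|_a$ for every positive $f$. Here $\|f\|_a=(\mathbb Ef^a)^{1/a}$.*

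**Fact B** (partial recovery, [MNS2], [AS]). *For every $\zeta>0$ there are a constant $C_0$ and a polynomial-time algorithm with the following property. Given an SBM with edge probabilities $C_0\alpha/n$ and $C_0\beta/n$, it outputs $y$ with $d(y,x)\le\zeta n$ w.h.p.*

## 5 Information theoretic lower bound

**Theorem 1.** *Let $\alpha>\beta>0$ and $R\in[0,1]$ satisfy $RI<1$. For every fine splitting, every code of rate $R$ and every $\eta>0$,*

$$\mathbb P\big(d(\hat x,x)\ge n^{1-RI-\eta}\big)\to1 .$$

*In particular, the probability of exact recovery tends to zero.*

We refine each message so that it exposes some edges and leaves the others well hidden. We then show that the hidden edges contribute nothing to the error exponent, and that many labels remain ambiguous as a result.

**Reduction to $k\le n$.** Merge the terminals into $n$ groups, choosing each terminal's group uniformly at random. Let $\Delta'=\max(\Delta,\sqrt n)$. The degree of a vertex in a group has mean at most $1$ and is a sum of independent terms in $[0,\Delta']$. By Chernoff's bound, it exceeds $10\Delta'$ with probability at most $(e/(10\Delta'))^{10}\le n^{-5}$. Hence some merging is fine. Merging messages does not increase the sum of their entropies, so we assume $k\le n$.

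**Notation.** Put

$$\delta=p\Delta=o(1),\qquad \delta_{v,j}=p\deg_{E_j}(v)\le\delta,\qquad m_j=p|E_j| .$$

Then

$$\sum_j\delta_{v,j}=O(\log n),\qquad \sum_j\delta_{v,j}^2=o(\log n),\qquad \sum_jm_j=O(n\log n).\tag{1}$$

All estimates are uniform in $v$, $j$ and $x$ unless stated otherwise. The letter $C$ denotes constants that may change from line to line. We write $\mathbb P_x$ and $\mathbb E_x$ for conditioning on $x$, and $x^v$ for $x$ with the label of $v$ flipped.

**Definition 3.** A distribution on sets $K$ of pairs is *$r$-spread* if $\mathbb P(S\subseteq K)\le r^{-|S|}$ for every set $S$. For matchings $K$ and $K'$, let $\operatorname{cyc}(K,K')$ be the number of cycles in their union, where a common edge counts as a cycle.

Lemmas 1–4 are proved in the Appendix.

**Lemma 1.** *For all $\varepsilon,\gamma\in(0,1)$ there is $n_0$ such that the following holds for $n\ge n_0$ and all $t\ge0$. If $K,K'$ are independent samples from an $n^\varepsilon$-spread distribution on $t$-edge matchings of $[n]$, then*

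$$\mathbb E\,2^{\operatorname{cyc}(K,K')}\le1+2^{2\gamma t}.$$

**Lemma 2.** *Fix $\varepsilon\in(0,1)$. For each $j$ there is a function $Z_j$ of $G_j$ that determines both $M_j$ and a set $A_j\subseteq G_j$, with the following properties.*

*(a) As $G_j$ ranges over the graphs with a given value of $Z_j$, the sets $G_j\setminus A_j$ are matchings of one size, vertex-disjoint from $A_j$. The uniform distribution $\mu_{Z_j}$ on these matchings is $n^\varepsilon$-spread.*

*(b) $\displaystyle\sum_j\mathbb E|A_j|\le\Big(\frac R{1-\varepsilon}+o(1)\Big)\frac{\alpha+\beta}4\,n\log n$.*

We give $Z=(Z_1,\dots,Z_k)$ to the decoder. Its coordinates are independent given $x$. Define $\kappa$ and $\rho$ by

$$\kappa(1+\rho)=\frac p{1-p},\qquad \kappa(1-\rho)=\frac q{1-q},$$

so that $\rho\to\frac{\alpha-\beta}{\alpha+\beta}\in(0,1)$. With $w_j(x)=\prod_{e\in E_j}(1-p_e(x))$, we have

$$\mathbb P_x(G_j)=w_j(x)\,\kappa^{|G_j|}\prod_{e\in G_j}(1+\rho x_e).$$

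Summing over the graphs with a given $Z_j$ gives, as a function of $x$,

$$\mathbb P_x(Z_j)\propto w_j(x)\,F_j(x)\prod_{e\in A_j}(1+\rho x_e),\qquad F_j(x)=\mathbb E_{K\sim\mu_{Z_j}}\prod_{e\in K}(1+\rho x_e).\tag{2}$$

Define

$$\Lambda_{v,j}=\frac{\mathbb P_{x^v}(G_j)}{\mathbb P_x(G_j)},\qquad L_{v,j}=\frac{\mathbb P_{x^v}(Z_j)}{\mathbb P_x(Z_j)}=\mathbb E_x[\Lambda_{v,j}\mid Z_j],\qquad L_v=\prod_jL_{v,j}.$$

Let $\tau(\pm1)=\frac{1\mp\rho}{1\pm\rho}$ and $S_{v,j}=F_j(x^v)/F_j(x)-1$. Then

$$\Lambda_{v,j}=e^{O(\delta_{v,j})}\prod_{e\in G_j,\,e\ni v}\tau(x_e),\qquad L_{v,j}=e^{O(\delta_{v,j})}(1+S_{v,j})\prod_{e\in A_j,\,e\ni v}\tau(x_e).\tag{3}$$

By Lemma 2(a), $1+S_{v,j}\in[\tau(1),\tau(-1)]$, and $S_{v,j}=0$ whenever $A_j$ touches $v$.

The degree of $v$ in $G_j$ equals $i$ with probability at most $\delta_{v,j}^i/i!$. Hence, for every fixed real $s$,

$$\mathbb E_x|\Lambda_{v,j}-1|+\mathbb E_x(\Lambda_{v,j}-1)^2+|\mathbb E_xL_{v,j}^s-1|=O(\delta_{v,j}).\tag{4}$$

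For the last term, Jensen's inequality places $\mathbb E_xL_{v,j}^s$ between $1$ and $\mathbb E_x\Lambda_{v,j}^s$.

We need one more elementary inequality. If each $g_v$ depends only on the pairs containing $v$, then

$$\operatorname{Var}_x\Big(\sum_vg_v\Big)\le2\sum_v\operatorname{Var}_x(g_v).\tag{5}$$

To see this, expand in the product orthonormal basis indexed by sets of pairs. A nonempty set of pairs has at most two common vertices.

The next lemma says that the hidden edges are useless for deciding a label, even when all other labels are known.

**Lemma 3.** $\displaystyle\sum_{v,j}\mathbb E\,S_{v,j}^2=o(n\log n)$.

For real $s$, let

$$I(s)=\tfrac12\big(\alpha+\beta-\alpha^{1-s}\beta^s-\alpha^s\beta^{1-s}\big).$$

Then $I(0)=0$, $I(\frac12)=I$ and $I'(\frac12)=0$. The following lemma says that vertex $v$ behaves as if its edges had been subsampled at some rate $r_v$.

**Lemma 4.** *There are deterministic $r_v\in[0,1]$ with $\frac1n\sum_vr_v\le\frac R{1-\varepsilon}+o(1)$ such that, for every fixed real $s$,*

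$$\frac1n\sum_v\mathbb E\,\big|\log\mathbb E_xL_v^s+r_vI(s)\log n\big|=o(\log n).$$

It remains to handle the dependence between vertices, which the encoders are free to create.

**Lemma 5.** *Let $0<\eta<1-RI$. If $\varepsilon$ is small enough, then w.h.p. at least $n^{1-RI-\eta}$ vertices satisfy $L_v\ge n^{-\eta}$.*

*Proof.* Define $R_1$ by $R_1I=RI+\eta/3$, and take $\varepsilon$ with $R/(1-\varepsilon)<R_1$. Let $\theta>0$ be small in terms of $\alpha,\beta,\eta$.

By Lemma 4 and Markov's inequality, for all but an $o(1)$ fraction of labelings $x$ there are $\Omega(n)$ vertices with

$$r_v\le R_1,\qquad \mathbb E_xL_v^s=n^{-r_vI(s)+o(1)}\quad\text{for } s\in\big\{\tfrac12,\ \tfrac{1+\theta}2,\ \tfrac12-\theta,\ -\theta\big\}.\tag{6}$$

Fix such an $x$, and work under $\mathbb P_x$. Put

$$Y_{v,j}=\frac{\sqrt{L_{v,j}}}{\mathbb E_x\sqrt{L_{v,j}}},\qquad Y_v=\prod_jY_{v,j}.$$

These variables have mean one. For vertices satisfying (6),

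$$\mathbb E_xY_v^{1+\theta}=n^{\theta r_vI+O(\theta^2)+o(1)}\le n^{\theta(RI+\eta/2)}.\tag{7}$$

*Step 1: a large set of weakly correlated vertices.* Let

$$b_{v,j}=\mathbb E_x\big[\,|\Lambda_{v,j}-1|\ \big|\ Z_j\big],\qquad \Sigma_{vw}=\sum_j\operatorname{Cov}_x(b_{v,j},b_{w,j}).$$

Conditional expectation does not increase variance. By (5), (4) and (1), the positive semidefinite matrix $\Sigma$ therefore has norm $O(\log n)$. So each row has only $O(\log^2n)$ entries exceeding $1$. We can greedily choose a set $U$ of at least $n/\log^3n$ vertices satisfying (6), such that $\Sigma_{vw}\le1$ for distinct $v,w\in U$.

Since $|\sqrt{L_{v,j}}-1|\le|L_{v,j}-1|\le b_{v,j}$, (4) gives

$$\begin{aligned}\operatorname{Cov}_x(Y_{v,j},Y_{w,j})&\le2\big(\mathbb E_x[b_{v,j}b_{w,j}]+\mathbb E_xb_{v,j}\,\mathbb E_xb_{w,j}\big)\\&=2\operatorname{Cov}_x(b_{v,j},b_{w,j})+O(\delta\,\delta_{v,j}).\end{aligned}$$

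Multiplying over $j$, we obtain for distinct $v,w\in U$

$$\mathbb E_xY_vY_w\le\exp\big(2\Sigma_{vw}+o(\log n)\big)\le n^{o(1)}.$$

*Step 2: a lower bound that holds w.h.p.* Let $W=\sum_{v\in U}Y_v$. We use $(a+b)^\theta\le a^\theta+b^\theta$, and Jensen's inequality under the probability measure $Y_v\,d\mathbb P_x$, to get

$$\mathbb E_xW^{1+\theta}\le\sum_{v\in U}\Big[\mathbb E_xY_v^{1+\theta}+\Big(\sum_{w\in U\setminus\{v\}}\mathbb E_xY_vY_w\Big)^\theta\Big]\le n^{1+\theta+o(1)}.$$

Since $\mathbb E_xW=n^{1-o(1)}$, Hölder's inequality gives $\|W\|_{\theta/2}\ge n^{1-o(1)}$.

Apply Fact A to the coordinates $Z_1,\dots,Z_k$, with $a=\theta/2$ and $b=-\theta/2$. It gives $\|TW\|_{-\theta/2}\ge n^{1-o(1)}$. By Markov's inequality applied to $(TW)^{-\theta/2}$, w.h.p.

$$TW=\sum_{v\in U}\tilde Y_v\ge n^{1-o(1)},\qquad\text{where }\ \tilde Y_v=TY_v=\prod_j\big((1-\theta)Y_{v,j}+\theta\big).\tag{8}$$

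*Step 3: the sum is carried by many ambiguous vertices.* By independence,

$$\mathbb E_x\big[\tilde Y_vL_v^{-\theta}\big]=\prod_j\Big((1-\theta)\frac{\mathbb E_xL_{v,j}^{1/2-\theta}}{\mathbb E_xL_{v,j}^{1/2}}+\theta\,\mathbb E_xL_{v,j}^{-\theta}\Big).$$

Each moment here is $1+O(\delta_{v,j})$. Expanding the logarithms and using (1) and (6), the logarithm of the product is

$$r_v\Big[(1-\theta)\big(I-I(\tfrac12-\theta)\big)-\theta I(-\theta)\Big]\log n+o(\log n)=\big(O(\theta^2)+o(1)\big)\log n .$$

For small $\theta$, it follows that

$$\mathbb E_x\big[\tilde Y_v\mathbf 1\{L_v<n^{-\eta}\}\big]\le n^{-\eta\theta}\,\mathbb E_x\big[\tilde Y_vL_v^{-\theta}\big]\le n^{-\eta\theta/2}.$$

Let $U^*=\{v\in U:L_v\ge n^{-\eta}\}$. By (8) and Markov's inequality, $\sum_{v\in U^*}\tilde Y_v\ge n^{1-o(1)}$ w.h.p.

The operator $T$ is a contraction in $L^{1+\theta}$. So (7) gives $\sum_{v\in U}\tilde Y_v^{1+\theta}\le n^{1+\theta(RI+\eta/2)+o(1)}$ w.h.p. Finally, Hölder's inequality gives

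$$|U^*|^\theta\ge\frac{\big(\sum_{v\in U^*}\tilde Y_v\big)^{1+\theta}}{\sum_{v\in U}\tilde Y_v^{1+\theta}}\ge n^{\theta(1-RI-\eta/2)-o(1)}.\qquad\square$$

*Proof of Theorem 1.* Take $0<3\eta<1-RI$, and put $N=n^{1-RI-\eta}$ and $s=n^{1-RI-3\eta}$. Let $\mathcal E$ be the set of pairs $(x,Z)$ such that at least $N$ vertices have $L_v\ge n^{-\eta}$, and $x$ differs from $\hat x(Z)$ in at most $s$ places.

For each $(x,Z)\in\mathcal E$, at least $N-s$ vertices satisfy both $x_v=\hat x_v$ and $\mathbb P(x^v,Z)\ge n^{-\eta}\,\mathbb P(x,Z)$. A given pair $(x',Z)$ arises as such an $(x^v,Z)$ at most $s+1$ times. Indeed, $v$ must be one of the at most $s+1$ places where $x'$ differs from $\hat x$. Therefore

$$(N-s)\,n^{-\eta}\,\mathbb P(\mathcal E)\le s+1,$$

so $\mathbb P(\mathcal E)=O(n^{-\eta})$. The same holds with $-\hat x$ in place of $\hat x$. By Lemma 5, $d(\hat x,x)>n^{1-RI-3\eta}$ w.h.p. Since $\eta$ can be arbitrarily small, the theorem follows. $\square$

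## 6 Information theoretic upper bound

**Theorem 2.** *Let $\alpha>\beta>0$, $R\in(0,1]$ and $\eta>0$. For every splitting there is a code of rate $R$, with a polynomial-time decoder, such that $d(\hat x,x)\le n^{1-RI+\eta}$ w.h.p. In particular, exact recovery is possible if $RI>1$.*

This is a consequence of the known error exponent for the uncompressed model. We prove it through a distributed form of the algorithm of [ABH], which is used again in Section 7.

**The voting procedure.** Consider the random splitting with $k=o(\log n)$, where $k=1$ is allowed. Fix $\zeta\in(0,1/4)$, and take $C_0$ from Fact B.

1. Terminal $j$ marks each of its edges independently with probability $\omega=C_0k/\log n$. It applies Fact B to the marked edges and obtains $y^j\in\{\pm1\}^n$.
2. It sends $y^j$ and, for every vertex $v$, the vote $V_{v,j}$. This is the sum of $y_u^j$ over its unmarked edges $uv$.
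3. The decoder sets $\sigma_j=\operatorname{sign}\langle y^j,y^1\rangle$ and outputs $\hat x_v=\operatorname{sign}\sum_j\sigma_jV_{v,j}$.

**Lemma 6.** *For every $\eta>0$ and all small enough $\zeta$, the voting procedure has $d(\hat x,x)\le n^{1-I+\eta}$ w.h.p.*

*Proof.* Each marked graph is an SBM with edge probabilities $C_0\alpha/n$ and $C_0\beta/n$. By Fact B and Markov's inequality, w.h.p. $d(y^j,x)\le\zeta n$ holds for $j=1$ and for all but $o(k)$ other terminals.

Replace $x$ by $-x$ if necessary, so that $y^1$ is close to $x$. Since $\zeta<1/4$, the signs $\sigma_j$ align all these estimates with $x$. Hence $\sigma_jy_u^j=x_u$ for all but a fraction $2\zeta$ of the pairs $(u,j)$. Also w.h.p., both communities have size $(\frac12+o(1))n$, and every vertex lies in $O(\log n)$ marked edges.

Condition on $x$, the marked graphs and the vectors $y^j$. The remaining pairs are independent. Each is an unmarked edge of terminal $j$ with probability

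$$\frac{(1-\omega)p_e}{k(1-\omega p_e)}=(1+o(1))\frac{p_e}k .$$

With $t=\frac12\log(\alpha/\beta)$, Chernoff's bound shows that $\hat x_v\ne x_v$ has conditional probability at most

$$\exp\Big(\Big[\frac\alpha2(e^{-t}-1)+\frac\beta2(e^t-1)+O(\zeta)+o(1)\Big]\log n\Big)=n^{-I+O(\zeta)+o(1)}.$$

Sum over $v$ and apply Markov's inequality. $\square$

*Proof of Theorem 2.* Choose a set $\Omega$ of pairs in advance, including each pair independently with probability $R$. Terminal $j$ sends $G_j\cap\Omega$. For fixed $\Omega$, the message entropies add up to at most $|\Omega|\,h(\frac{p+q}2)$, where $h$ is the binary entropy. This is $(R+o(1))H(G)$ w.h.p.

Averaged over $\Omega$, the received graph is an SBM with parameters $R\alpha$ and $R\beta$. The decoder runs the voting procedure on it with $k=1$, and Lemma 6 applies with $RI$ in place of $I$. By averaging, all the random choices can be fixed. $\square$

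## 7 Efficient algorithms at rate zero

Theorem 1 assumes that the pieces are sparse and that there is only one round. Neither assumption can be dropped.

**Theorem 3.** *Let $\alpha>\beta>0$ and $I>1$. A randomized polynomial-time protocol achieves exact recovery in each of the following cases.*

*(i) The splitting is random with $k=o(\log n)$, and each terminal sends one message. The expected total length is $o(n\log n)$ bits.*

*(ii) The splitting is arbitrary with $k=n^{o(1)}$, and the decoder broadcasts $n$ bits between two rounds of messages. The message entropies add up to $O(n\log n\,\log(2+k))=o(H(G))$.*

*Proof.* (i) Use the voting procedure with $\eta<I-1$. A vote takes $O(\log(2+|V_{v,j}|))$ bits, and $\mathbb E|V_{v,j}|\le\alpha\log(n)/k$. By concavity, the expected total length is

$$O\Big(nk\log\Big(2+\frac{\log n}k\Big)\Big)=o(n\log n).$$

(ii) The terminals mark each edge with probability $C_0/\log n$ and send the marked edges. These messages have total entropy $O(n\log n)$. The decoder applies Fact B and broadcasts the result $y$. The terminals then send their votes with respect to $y$, and the decoder adds them. This reproduces the voting procedure with one terminal, so Lemma 6 applies.

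An integer variable with mean absolute value $\lambda$ has entropy $O(\lambda\log(2+1/\lambda))$, and this bound is increasing and concave in $\lambda$. Since $\sum_j\mathbb E|V_{v,j}|\le\alpha\log n$ for every $v$, the votes have total entropy $O(n\log n\,\log(2+k))$. $\square$

## 8 Conclusion and open problems

For fine splittings, compression to rate $R$ multiplies the exponent of [ABH] by exactly $R$. The short summaries used in local improvement therefore depend on having a rough partition first. Without one, the best threshold is obtained by forwarding a sample of the edges.

For random splittings, the remaining case is $k=\Theta(\log n)$. The pieces then have constant degree, and they may lie on either side of the detection threshold.

It would also be interesting to treat the model in which every vertex sends a summary of its own neighborhood. Each edge is then seen by two encoders, so the messages are no longer independent given the labels.

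Finally, we have not treated the boundary $RI=1$. Our converse also flips single labels, so it does not directly cover exactly equal community sizes.

## Appendix A. Proofs of technical lemmas

We write $D(\cdot\|\cdot)$ for relative entropy, and use the standard inequality

$$\mathbb E_Pf\le D(P\|Q)+\log\mathbb E_Qe^f.\tag{9}$$

### A.1 Cycles in spread matchings: proof of Lemma 1

The idea is that many short cycles would give a very short description of a constant fraction of $K$, relative to a few other samples. A spread distribution allows no such description. Constants in this subsection depend only on $\varepsilon$ and $\gamma$.

Let $\mu$ be the distribution. We may assume $t\ge1$. For any set $B$ of pairs and any $u>0$, spreadness gives

$$\mu(|K\cap B|\ge u)\le2^{|B|}n^{-\varepsilon u}.\tag{10}$$

Put $\ell=\lceil1/\gamma\rceil$. Call a cycle *short* if it has at most $\ell$ edges of $K$. There are at most $t$ cycles, and at most $\gamma t$ of them are not short. So it suffices to prove

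$$\mathbb P(K\cup K'\text{ has at least }\gamma t\text{ short cycles})\le2^{-t}.$$

Suppose this fails. Call $K$ *rich* if the event has conditional probability at least $2^{-t-1}$ given $K$. Then $\mu(K\text{ is rich})\ge2^{-t-1}$. For rich $K$, let $\nu$ be the law of $K'$ conditioned on the event. Put

$$c=\frac\gamma{2\ell^2},\qquad\zeta=\frac{\varepsilon c}{128\,\ell}.$$

**Claim.** *There are constants $N$ and $D_0$ such that the following holds for large $n$. Let $K$ be rich, and draw $K_1,\dots,K_N$ independently from $\nu$. With probability at least $1/3$ there is a graph $J$ on $[n]$ such that:*

- *$J$ has at most $\varepsilon ct/16$ edges and maximum degree at most $D_0$;*
- *at least $ct/4$ edges of $K$ have their endpoints within distance $2\ell$ in $J\cup K_1\cup\dots\cup K_N$.*

**The claim gives a contradiction.** Draw $K,K_1,\dots,K_N$ independently from $\mu$. By the claim, such a $J$ exists with probability at least $\frac13\,2^{-(t+1)(N+1)}$.

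Now condition on $K_1,\dots,K_N$ instead. There are at most $n^{\varepsilon ct/8}$ choices of $J$. For each choice, the union has $O(t)$ edges and bounded degree, so at most $Ct$ pairs are within distance $2\ell$. By (10), the probability that a suitable $J$ exists is at most

$$n^{\varepsilon ct/8}\cdot2^{Ct}\,n^{-\varepsilon ct/4}.$$

For large $n$, the two bounds are incompatible for every $t\ge1$.

**Proof of the claim.** Call the edges of $K$ *nodes*. For distinct nodes $e,e'$, let $f(e,e')$ be the $\nu$-probability that they lie on a common short cycle. Let $\Gamma(\lambda)$ be the graph on nodes that joins $e$ and $e'$ when $f(e,e')\ge\lambda$. Since $\sum_{e'}f(e,e')\le\ell$, its degrees are at most $\ell/\lambda$.

Set $\lambda_0=1$ and, for $0\le a<\ell^2$,

$$\theta_a=\zeta\lambda_a,\qquad N_a=\Big\lceil\frac6{c\,\theta_a^\ell}\Big\rceil,\qquad\lambda_{a+1}=\frac1{10\,\ell N_a^2}<\lambda_a .$$

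Let $\lambda_*=\lambda_{\ell^2}$, $N=\max_aN_a$ and $D_0=1+\ell/\lambda_*$.

*Step 1: choosing a scale.* Call two nodes *near* if they are equal or within distance $\ell$ in $\Gamma(\lambda_*)$. Let $B$ be the set of vertex pairs whose two vertices lie in near nodes. Then $|B|\le Ct$. Since $\nu\le2^{t+1}\mu$, (10) gives $\nu(|K'\cap B|\ge\gamma t/4)\le1/3$ for large $n$.

Call a short cycle *clean* if none of its $K'$-edges lies in $B$. The expected number of clean cycles is at least $\frac23\cdot\frac34\gamma t=\gamma t/2$.

A clean cycle has fewer than $\ell^2$ pairs of nodes. So for some $a<\ell^2$, none of its pairs has $f\in[\lambda_{a+1},\lambda_a)$. In that case call it *$a$-clean*. Fix an $a$ for which the expected number of $a$-clean cycles is at least $ct$.

*Step 2: targets and petals.* Divide the nodes of an $a$-clean cycle into *classes*, namely the components of the subgraph of $\Gamma(\lambda_a)$ that they induce. Nodes in one class are near. Consecutive nodes of the cycle are not near, so they lie in different classes.

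The cycle thus defines a connected graph on at least two classes. Choose a class $X$ whose removal leaves this graph connected, for example a leaf of a spanning tree. Choose also a node $e\in X$. Both choices are made by a fixed rule.

Call $e$ the *target* of the cycle, and call the set of the cycle's nodes outside $X$ its *petal*. The petal contains the neighbors of $e$ on the cycle. Every node $e'$ of the petal has $f(e,e')<\lambda_a$, and hence

$$f(e,e')<\lambda_{a+1}.\tag{11}$$

*Step 3: seeds.* Make each node a *seed* independently with probability $\theta_a$. For every seed $g$, put the edge $g$ in $J$. Also, for each neighbor $g'$ of $g$ in $\Gamma(\lambda_a)$, join the smaller endpoint of $g$ to the smaller endpoint of $g'$.

The degrees of $J$ are at most $D_0$, and

$$\mathbb E|J|\le\theta_at\,(1+\ell/\lambda_a)\le2\zeta\ell t .$$

So $|J|\le8\zeta\ell t=\varepsilon ct/16$ with probability at least $3/4$.

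Say that $e$ is *captured* if, for some $i$, it is a target in $K\cup K_i$ and its petal consists of seeds. In that case $J$ connects the vertices within each class of the petal, and $K_i$ connects these classes to one another. Moreover, $K_i$ joins both endpoints of $e$ to the petal. All these connections use only the at most $2\ell$ vertices of the cycle. Hence the endpoints of $e$ are within distance $2\ell$ in $J\cup K_i$.

*Step 4: many nodes are captured.* Let $\pi_e$ be the $\nu$-probability that $e$ is a target. Since $\sum_e\pi_e\ge ct$, at least $ct/2$ nodes have $\pi_e\ge c/2$. Fix one of them, and consider its petals for $K_1,\dots,K_{N_a}$, taking the petal to be empty when $e$ is not a target.

By (11), two given petals meet with probability at most $\ell\lambda_{a+1}$. So all of them are disjoint with probability at least $0.9$. Disjoint nonempty petals consist of seeds independently, each with probability at least $\theta_a^\ell$. Therefore

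$$\mathbb P(e\text{ is not captured})\le0.1+(1-\pi_e\theta_a^\ell)^{N_a}\le0.1+e^{-3}<0.15 .$$

By Markov's inequality, at least half of these nodes are captured with probability at least $0.7$. Together with the bound on $|J|$, this gives success probability at least $0.45$. The claim and Lemma 1 follow. $\square$

### A.2 Exposing edges: proof of Lemma 2

Fix a terminal and omit its index. Let $G^\circ$ be the set of edges of $G$ that touch another edge of $G$. Put $M'=(M,|G|,G^\circ)$.

We have $H(|G|)=O(1+m)$. Each pair lies in $G^\circ$ with probability at most $2p\delta$, and $\delta\ge p$. So $H(G^\circ)\le|E|\,h(2p\delta)=O(\delta m\log n)$. Hence

$$H(M')\le H(M)+o(m\log n)+O(1).$$

Let $\mathcal F$ be the family of graphs with a given value of $M'$, and put $\mathcal R_1=\mathcal F$. While $\mathcal R_i$ is nonempty, choose an inclusion-maximal set $A^{(i)}$ for which

$$\mathcal F_i=\{G\in\mathcal R_i:A^{(i)}\subseteq G\}\quad\text{satisfies}\quad|\mathcal F_i|\ge n^{-\varepsilon|A^{(i)}|}\,|\mathcal R_i| .$$

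The empty set qualifies, so a maximal set exists. Put $\mathcal R_{i+1}=\mathcal R_i\setminus\mathcal F_i$. For $G\in\mathcal F_i$, define $Z=(M',i)$ and $A=A^{(i)}$.

By maximality, the uniform distribution on $\{G\setminus A:G\in\mathcal F_i\}$ is $n^\varepsilon$-spread. In particular, every edge common to all members of $\mathcal F_i$ lies in $A$. Thus $G^\circ\subseteq A$, which proves (a).

For (b), let $P$ be the law of $G$, and let $Q$ be the law that includes each pair of $E$ independently with probability $p$. By convexity, $D(P\|Q)=O(m)$. All members of $\mathcal F$ have the same size, so

$$p^{|A^{(i)}|}\ge Q(\mathcal F_i)\ge n^{-\varepsilon|A^{(i)}|}\,Q(\mathcal R_i).$$

Put $\xi=Q(\mathcal F)/Q(\mathcal R_i)$ on $\mathcal F_i$. Then

$$|A|\log\frac1{pn^\varepsilon}\le\log\frac1{Q(\mathcal F)}+\log\xi .$$

Under $P$, the first term on the right has mean at most $H(M')+D(P\|Q)$.

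For the second term, let $u_i=Q(\mathcal R_i)/Q(\mathcal F)$. Then

$$\mathbb E_Q\big[\sqrt\xi\ \big|\ \mathcal F\big]=\sum_i\frac{u_i-u_{i+1}}{\sqrt{u_i}}\le\int_0^1\frac{du}{\sqrt u}=2 .$$

By (9), $\mathbb E_P\log\xi=O(1+m)$. Altogether,

$$(1-\varepsilon-o(1))\log n\cdot\mathbb E|A|\le H(M)+o(m\log n)+O(1).$$

Summing over the at most $n$ terminals and using (1) proves (b). $\square$

### A.3 The hidden edges: proof of Lemma 3

Fix a terminal and a value of $Z$. Let $t$ be the size of its hidden matchings, and write $\mathbb E_0$ for the uniform average over $\{\pm1\}^n$. Put

$$\Phi(y)=\mathbb E_{K\sim\mu_Z}\prod_{e\in K}(1+y_e),\qquad \mathcal N(x,y)=\prod_v\frac{1+\sqrt\rho\,x_vy_v}2 .$$

Since each $K$ is a matching, $F=\mathcal N\Phi$.

A subset of $K$ and a subset of $K'$ cover the same vertices exactly when together they form a union of cycles of $K\cup K'$. Expanding the products therefore gives $\mathbb E_0\Phi^2=\mathbb E\,2^{\operatorname{cyc}(K,K')}$. By Lemma 1, for any fixed $\gamma\in(0,1)$ and large $n$,

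$$\log\mathbb E_0\Phi^2\le2\gamma t+1.\tag{12}$$

*A pointwise bound.* Fix $x$, and consider the probability measure $\pi(y)=\mathcal N(x,y)\Phi(y)/F(x)$. The ratio $\mathcal N(x^v,y)/\mathcal N(x,y)$ is a bounded function of $y_v$. Its mean is $1+S_v$ under $\pi$, and $1$ under $\mathcal N(x,\cdot)$.

Apply Pinsker's inequality to each coordinate. Relative entropy with respect to a product measure is superadditive, so

$$\sum_vS_v^2\le C\,D\big(\pi\,\|\,\mathcal N(x,\cdot)\big)=C\,\mathbb E_\pi\log\frac{\Phi(y)}{F(x)}\le C\log g(x),\qquad g=\frac{\mathcal N(\Phi^2)}{F^2}.\tag{13}$$

The last step is Jensen's inequality.

*Averaging over $x$.* Let $\tilde{\mathbb P}$ be the joint law of $(x,Z)$ in which $x$ has prior proportional to $1/w(x)$, and the law of $Z$ given $x$ is unchanged. By (2), its posterior given $Z$ is proportional to $F(x)\prod_{e\in A}(1+\rho x_e)$.

Neither $F$ nor $g$ depends on the vertices of $A$, and $\mathbb E_0F=1$. Hence

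$$\tilde{\mathbb E}\big[\sqrt g\ \big|\ Z\big]=\mathbb E_0\sqrt{\mathcal N(\Phi^2)}\le\big(\mathbb E_0\Phi^2\big)^{1/2}.$$

Apply (9) to the two posteriors with $f=\frac12\log g$, and average over $Z$. The chain rule and (12) give

$$\mathbb E\log g\le2D(\mathbb P\|\tilde{\mathbb P})+2\gamma m+1 .$$

It remains to bound the divergence, which equals the divergence between the two priors. We have $1/w(x)\propto\exp(b\sum_{e\in E}x_e)$ with $b=O(p)$. Split $E$ into $2\Delta$ matchings and apply Hölder's inequality:

$$D(\mathbb P\|\tilde{\mathbb P})=\log\mathbb E_0\,e^{b\sum_{e\in E}x_e}\le\frac{|E|}{2\Delta}\log\cosh(2\Delta b)\le\Delta b^2|E|=O(\delta m).$$

Summing (13) over the terminals now gives

$$\sum_{v,j}\mathbb E\,S_{v,j}^2\le C(\delta+\gamma)\,n\log n+Cn .$$

Here $C$ does not depend on $\gamma$, and $\gamma$ is arbitrary. $\square$

### A.4 Moments of the likelihood ratio: proof of Lemma 4

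Let $\varphi(z)=z^s-1-s(z-1)$. Since $\mathbb E_xL_{v,j}=1$, we have $\mathbb E_xL_{v,j}^s-1=\mathbb E_x\varphi(L_{v,j})$. Using (3), we compare $\varphi(L_{v,j})$ with $\sum_{e\in A_j,\,e\ni v}\varphi(\tau(x_e))$.

- If $A_j$ has no edge at $v$, the difference is $O(S_{v,j}^2+\delta_{v,j}^2)$, because $\varphi(1)=\varphi'(1)=0$.
- If it has one edge at $v$, the difference is $O(\delta_{v,j})$. This case has probability at most $\delta_{v,j}$.
- If it has more, the difference is at most $C^i$, where $i\ge2$ is the degree of $v$ in $G_j$. The contribution to the mean is at most $\sum_{i\ge2}(C\delta_{v,j})^i/i!=O(\delta_{v,j}^2)$.

Take logarithms using (4), and sum over $j$. With $A=\bigcup_jA_j$, we obtain

$$\log\mathbb E_xL_v^s=\sum_{e\ni v}\mathbb P_x(e\in A)\,\varphi(\tau(x_e))+O\Big(\sum_j\mathbb E_xS_{v,j}^2\Big)+o(\log n).\tag{14}$$

We next show that a terminal cannot favor edges within the communities, or edges across them, in the set it exposes. For $e\in E_j$, let $\chi_e$ be the indicator that $e\in A_j$ when the terminal's input is $G_j\cup\{e\}$. Put $a_e(x)=\mathbb E_x\chi_e$. Since $\chi_e$ does not depend on whether $e$ is present,

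$$\mathbb P_x(e\in A)=p_e(x)\,a_e(x).$$

Let $c_u=a_e(x^u)-a_e(x)=\operatorname{Cov}_x(\chi_e,\Lambda_{u,j})$. By Cauchy–Schwarz, (5) and (4),

$$\sum_uc_u^2=\operatorname{Cov}_x\Big(\chi_e,\sum_uc_u\Lambda_{u,j}\Big)\le\Big(C\delta\sum_uc_u^2\Big)^{1/2}.$$

Thus $\sum_uc_u^2=O(\delta)$ for every $x$. Let $\bar a_e=\mathbb E\,a_e(x)$. The Poincaré inequality on the cube gives

$$\mathbb E\,|a_e(x)-\bar a_e|=O(\sqrt\delta).\tag{15}$$

Define $r_v=\frac1n\sum_{e\ni v}\bar a_e\in[0,1]$. By (15),

$$\mathbb E|A|=\frac{\alpha+\beta}4\log n\sum_vr_v+o(n\log n).$$

Lemma 2(b) now gives the stated bound on the average of $r_v$.

Average (14) over $v$ and $x$. By Lemma 3, the term involving $S_{v,j}$ contributes $o(\log n)$. By (15), replacing $a_e(x)$ with $\bar a_e$ also costs $o(\log n)$ in mean absolute value. What remains is

$$\sum_{e\ni v}\bar a_e\,p_e(x)\,\varphi(\tau(x_e)).$$

The signs $x_e$ with $e\ni v$ are independent and uniform. So this sum has variance $O(np^2)=o(1)$. Its mean is

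$$r_v\,\frac{\alpha\,\varphi(\beta/\alpha)+\beta\,\varphi(\alpha/\beta)+o(1)}2\,\log n=-r_vI(s)\log n+o(\log n).$$

This proves the lemma. $\square$
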